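# Stochastic BFGS as a Gibbs sampler, and its tails under quasi-Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic quasi-Newton methods build a BFGS matrix from $m$ curvature pairs, each based on $n$ Monte Carlo (MC) or randomized quasi-Monte Carlo (RQMC) Hessian samples. Convergence theory uses only eigenvalue bounds for this matrix, and those bounds deteriorate exponentially in $m$. We ask for its distribution, in the regime of long averaging windows. For Gaussian least squares in $d$ parameters, the BFGS update is exactly a Gibbs sampler for the Wishart distribution. If $n\ge d$, unlimited memory reproduces the law of one sampled Hessian. If $n<d$, the matrix diverges. A different choice of directions adds exactly $d-1$ degrees of freedom and is stable for every $n$. Even uniformly well conditioned Hessian samples produce heavy tails, unless they are all proportional. For smooth Hessians depending on $r$ uniform variables, the tail index has order $n$ under MC, $n^2$ up to logarithms under linear scrambling, and $n^{2+1/r}$ under nested scrambling, although the two scramblings have the same variance.

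## 1 Introduction

Consider minimizing
$$F(\theta)=\mathbb E(f(z;\theta)),\qquad \theta\in\mathbb R^d,\quad d\ge2,$$
where $z$ can be simulated. Liu and Owen (2021) use the iteration
$$\theta_{k+1}=\theta_k-\alpha H\,\bar g(\mathcal Z_k;\theta_k).\tag{1}$$
Here $\bar g$ averages $\nabla f$ over a fresh batch $\mathcal Z_k$, and $H$ is a limited memory BFGS (L-BFGS) matrix built from separate batches of Hessian samples. They draw both kinds of batch by RQMC.

Their theorems explain what accurate gradient samples are worth. The Hessian samples enter only through a condition $h_1I\preccurlyeq H\preccurlyeq h_2I$, whose known constants are the same for one MC point as for a thousand RQMC points. This leaves a basic question. What does the BFGS matrix learn from a long run of noisy curvature pairs?

One might hope that $m$ pairs of $n$ samples each would act like a much larger sample. We show that, as $m$ grows, they act at best like one batch. For Gaussian least squares this is an identity in distribution, with a sharp threshold for stability at $n=d$. For bounded Hessians it is an identity between expected losses. The fluctuations have heavy tails, and we find how the tail index depends on the sampling method.

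The closest earlier work is on randomized BFGS. Gower and Richtárik (2017) prove that BFGS with random directions and an exact Hessian converges to that Hessian. Gower et al. (2016) use such directions with sampled Hessians and prove eigenvalue bounds that are exponential in $m$. We know of no earlier limit law, stability threshold or tail index for the noisy recursion.

Section 2 describes the algorithm and related work. Section 3 collects facts about scrambled nets. Section 4 states the results, Section 5 applies them to two models, and Section 6 discusses their limits. The proofs are in an appendix.

## 2 Quasi-Newton matrices

### 2.1 BFGS and L-BFGS

Given a direction $s_t\ne0$ and a Hessian estimate $A_t$, put $y_t=A_ts_t$. The BFGS update (Nocedal and Wright, 2006, Chapter 6) is
$$H_t=T_tH_{t-1}T_t^\top+\frac{s_ts_t^\top}{s_t^\top y_t},\qquad T_t=I-\frac{s_ty_t^\top}{s_t^\top y_t}.\tag{2}$$
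For $B_t=H_t^{-1}$ it reads
$$B_t=B_{t-1}-R(B_{t-1},s_t)+R(A_t,s_t),\qquad R(M,s)=\frac{Mss^\top M}{s^\top Ms}.\tag{3}$$
Only the line through $s_t$ matters. We fix a positive definite $H_0$. Then $H_m$ is the L-BFGS matrix with memory $m$, and also the full BFGS matrix after $m$ updates.

### 2.2 Stochastic quasi-Newton

The algorithm of Byrd et al. (2016), which Liu and Owen adopt, divides the iterations (1) into windows of length $b$. The matrix $H$ is constant within a window, and it is the identity in the first two. Let $\bar\theta_t$ be the average iterate in window $t\ge0$. After each window $t\ge1$, the algorithm stores
$$s_t=\bar\theta_t-\bar\theta_{t-1},\qquad y_t=\frac1n\sum_{i=1}^n\nabla^2f(z_{t,i};\bar\theta_t)\,s_t.$$
The Hessian batches are independent of each other and of the gradient batches. At the minimizer $\theta^*$ we write
$$X(z)=\nabla^2f(z;\theta^*),\qquad A_t=\frac1n\sum_{i=1}^nX(z_{t,i}),\qquad A=\nabla^2F(\theta^*).$$

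### 2.3 Literature review

Eigenvalue bounds for stochastic L-BFGS appear in Mokhtari and Ribeiro (2015), Byrd et al. (2016) and Moritz et al. (2016). Lotfi et al. (2020), Shi et al. (2020) and Carlon et al. (2025) change the update or the pairs to limit the effect of noise. Hennig and Kiefel (2013) interpret quasi-Newton updates as Bayesian point estimates. Here the unmodified update turns out to be a sampler.

Random affine recursions such as (2) are a classical source of heavy tails (Kesten, 1973). Gürbüzbalaban et al. (2021) find this effect in the iterates of stochastic gradient descent. In (2) the multipliers are oblique projections, and we exploit that structure directly.

Several of our tools are borrowed. Proposition 4.1 adapts the averaging argument of Polyak and Juditsky (1992). Lemma 1 is a version of a theorem of Bougerol and Picard (1992). Treating Gibbs steps as orthogonal projections follows Amit (1991), and the use of isotropy in Theorem 4.2(d) follows Newman (1986). Equation (5) comes from the trace and determinant identity of Byrd and Nocedal (1989).

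## 3 Scrambled net sampling

Let $z$ be uniform on $[0,1]^r$ and let $n=2^\ell$. A $(t_0,\ell,r)$-net in base 2 has exactly $2^{t_0}$ points in every dyadic box of volume $2^{t_0-\ell}$. Write $a_{ijk}$ for binary digit $k$ of coordinate $j$ of point $i$. The net is digital if each $a_{ijk}$ is a linear function, modulo 2, of the $\ell$ bits of $i$. We use digital nets with $t_0$ fixed, such as the first $2^\ell$ Sobol' points.

*Nested scrambling* (Owen, 1995) adds to $a_{ijk}$ a fair bit indexed by $(j,k,a_{ij1},\dots,a_{ij,k-1})$. *Linear scrambling* with a digital shift (Matoušek, 1998), the form usual in software, adds $D_{jk}+\sum_{k'<k}M_{jkk'}a_{ijk'}$ for fair bits $D_{jk}$ and $M_{jkk'}$. All of these bits are independent, and addition is modulo 2.

Both methods preserve the net property and make each point uniform. They give each pair of points the same joint law, so they give every average the same variance. If an integrand has continuous mixed partial derivatives, of order at most one in each variable, the Koksma–Hlawka inequality bounds the error of every such net by
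$$\epsilon_n=O(n^{-1}(\log n)^{r-1}).\tag{4}$$
See Dick and Pillichshammer (2010). We also use the Haar expansion of Owen (1997), and we extend an observation of Pan and Owen (2021) that linear scrambling occasionally makes errors of order $1/n$.

## 4 Theoretical results

The directions $s_t$ depend on $H$, and hence on earlier Hessian samples. Averaging over long windows removes that dependence, leading to the following model.

**Assumption 1.**

(a) The $A_t$ are IID and positive semidefinite with positive definite mean $A$. For each $s\ne0$, $s^\top A_1s>0$ almost surely.

(b) The $s_t\ne0$ form a stationary ergodic sequence independent of $(A_t)$. For some $k$, the vectors $s_1,\dots,s_k$ span $\mathbb R^d$ with positive probability.

**Proposition 4.1 (Long windows).** *Let $F$ be strongly convex with Lipschitz gradient and Hessian, let $f(z;\cdot)$ be $C^2$, and let Assumption 1(a) hold. Suppose that the gradient batches are IID and unbiased, that $\Sigma=\mathrm{Var}(\bar g(\mathcal Z;\theta^*))$ is finite and positive definite, and that*
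$$\mathbb E\|\bar g(\mathcal Z;\theta)-\bar g(\mathcal Z;\theta^*)\|^2\le C\|\theta-\theta^*\|^2.$$
*Start the algorithm of Section 2.2 within $O(\sqrt\alpha)$ of $\theta^*$, and let $\alpha b\to\infty$ and $\alpha^2b\to0$. Then for each $m$, its matrix $H_m$ converges in distribution to the one given by (2) with $s_t=g_t-g_{t-1}$. Here the $g_t$ are IID $\mathcal N(0,A^{-1}\Sigma A^{-1})$ and independent of $(A_t)$.*

**Proof.** See Section A.2. ∎

The starting condition says that the iteration has reached its noise floor. The limiting directions satisfy Assumption 1(b). So do IID Gaussian directions, and cyclic coordinate directions with a random start.

### 4.1 Wishart Hessians

Write $W_d(n,A)$ for the law of $\sum_{i=1}^nx_ix_i^\top$ with IID $x_i\sim\mathcal N(0,A)$. Let $\tau_k=\psi((k+1)/2)-\psi(k/2)$, where $\psi$ is the digamma function. This sequence is strictly decreasing, and $k\tau_k\to1$.

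**Theorem 4.2 (BFGS is a Gibbs sampler).** *Let Assumption 1 hold with $nA_t\sim W_d(n,A)$.*

*(a) Let $n\ge d$. For fixed $s$, the update (3) is a Gibbs step for the law of $A_1$: it redraws $B$ conditionally on $B-R(B,s)$. There are matrices $\tilde H_m$, each distributed as $A_1^{-1}$ and independent of the directions, such that $\|H_m-\tilde H_m\|\to0$ exponentially fast, almost surely.*

*(b) If $n=d-1$, then $\|H_m\|\to\infty$ in probability.*

*(c) If $n\le d-2$, then $\liminf_m m^{-1}\log\|H_m\|>0$ almost surely.*

*(d) If the $s_t$ are IID $\mathcal N(0,A^{-1})$, then for $k<d$ the $k$'th largest eigenvalue of $H_m$ satisfies*
$$\liminf_m m^{-1}\log\lambda_k(H_m)\ge\tau_{n+k-1}-\tau_{d-k}\quad\text{almost surely}.$$

**Proof.** See Section A.3. ∎

**Remark 4.1.** The limit in (a) does not depend on how the directions are distributed. Its $q$'th moment is finite exactly when $q<(n-d+1)/2$, because the diagonal entries of $A_1^{-1}$ are multiples of $1/\chi^2_{n-d+1}$ variables.

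**Remark 4.2.** In (d), at least $\lfloor(d-n)/2\rfloor$ eigenvalues grow exponentially. For $1\ll n\ll d$ the rate for $k=1$ is about $1/n$. This suggests keeping the memory no larger than the order of the Hessian batch size.

The instability depends on the directions ignoring $H$. The next result concerns a Gaussian version of the self-conditioning sketch of Gower et al. (2016).

**Theorem 4.3 (Self-conditioned directions).** *Let the $nA_t$ be IID $W_d(n,A)$. Given the past, draw $s_t\sim\mathcal N(0,H_{t-1})$ independently of $A_t$. Then for every $n\ge1$, the law of $nB_m$ converges in total variation to $W_d(n+d-1,A)$.*

**Proof.** See Section A.4. ∎

### 4.2 Bounded Hessians

We now adopt the boundedness condition that is standard for stochastic L-BFGS.

**Assumption 2.** Assumption 1(a) holds, and $cI\preccurlyeq A_t\preccurlyeq LI$ for constants $0<c\le L<\infty$. The directions are $s_t=g_t-\omega g_{t-1}$ with $\omega\in\{0,1\}$. The $g_t$ are IID $\mathcal N(0,\Gamma)$ and independent of $(A_t)$, with $\Gamma$ positive definite.

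Define the *tail index*
$$q^*=\sup\Bigl\{q\ge0:\ \sup_m\mathbb E\|H_m\|^q<\infty\Bigr\}.$$
A bound $h_2$ valid for every memory would require $q^*=\infty$. To measure how well a matrix $M$ predicts the true curvature along $s$, we use
$$\mathcal D(M,s)=\frac{s^\top MA^{-1}Ms}{s^\top Ms}-\log\frac{s^\top Ms}{s^\top As}-1.$$
This loss is nonnegative, and it vanishes only when $Ms=As$.

**Theorem 4.4 (Heavy tails and no averaging).** *Let Assumption 2 hold.*

*(a) We have $q^*=\infty$ if and only if $A_1$ is almost surely a scalar multiple of $A$.*

*(b) If $q^*>0$, then (2) has a stationary solution $G_t$, and $H_m-G_m\to0$ in probability. The moment $\mathbb E\|G_0\|^q$ is finite for $q<q^*$ and infinite for $q>q^*$. Moreover*
$$\mathbb E\,\mathcal D(G_0^{-1},s_1)=\mathbb E\,\mathcal D(A_1,s_1).\tag{5}$$

**Proof.** See Section A.5. ∎

**Remark 4.3.** By (5), a BFGS matrix built from infinitely many batches predicts the curvature along the next direction exactly as well as a single batch does. This holds for both MC and RQMC.

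For the last theorem we choose coordinates with $A=I$. For orthonormal $s,u$ and $a>0$, put
$$J(s,u,a)=-\log\inf_{\eta\ge0}\mathbb E\exp\bigl(\eta(u-as)^\top X(z)s\bigr),\qquad \beta=\inf_{s,u,a}\frac{J(s,u,a)}{\log(1+a^2)}.$$

**Theorem 4.5 (Tail index and sampling method).** *Let $cI\preccurlyeq X(z)\preccurlyeq LI$ and $\mathbb E X=I$, with $X$ not almost surely a scalar matrix. Fix directions as in Assumption 2.*

*(a) Under MC sampling, $q^*/n\to\beta\in(0,\infty)$.*

*Suppose further that $z$ is uniform on $[0,1]^r$, that $X$ has continuous mixed partial derivatives of order at most one in each variable, and that $\int\partial_1\cdots\partial_rX\,\mathrm dz$ is not a scalar matrix. Then there are constants $0<c_1<c_2<\infty$ such that the following hold for all large $n=2^\ell$.*

*(b) Under linear scrambling, $c_1n^2(\log n)^{3-2r}\le q^*\le c_2n^2\log n$.*

*(c) Under nested scrambling, $c_1n^{2+1/r}\le q^*\le c_2n^{2+1/r}$.*

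**Proof.** See Section A.6. ∎

**Remark 4.4.** Wishart samples are not bounded, but they give a check on (a). For them $J=\frac12\log(1+a^2)$, so $\beta=1/2$, in agreement with Remark 4.1.

**Remark 4.5.** Under MC the tail index has the order of the reciprocal variance of $A_1$. That rule would predict roughly $n^3$ for both scramblings. It is correct only for nested scrambling with $r=1$.

## 5 Examples

### 5.1 Linear regression

Let $f=\frac12(y-x^\top\theta)^2$, where $x\sim\mathcal N(0,A)$ and $y=x^\top\theta^*+\varepsilon$ with independent centered Gaussian noise. Under MC sampling, Proposition 4.1 and Theorem 4.2 apply.

Suppose that $d$ and $n$ grow with $d/n\to\rho<1$. Then the extreme eigenvalues of $A^{1/2}\tilde H_mA^{1/2}$ tend to $(1\pm\sqrt\rho)^{-2}$ (Bai and Yin, 1993). For $d=200$ and $n=1024$ these values are about $0.48$ and $3.2$. Thus long memory leaves a preconditioned condition number near $6.7$, whatever the conditioning of $A$.

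### 5.2 Variational Bayes for logistic regression

Take a standard Gaussian prior, labels $y_i=\pm1$, and predictors $x_i$ that span $\mathbb R^d$. Fit the mean $\theta$ of a variational distribution $\mathcal N(\theta,\sigma^2I)$, with $\sigma>0$ fixed. With $S$ the sigmoid function and $z\sim\mathcal N(0,I)$,
$$X(z)=I+\sum_iS'\bigl(x_i^\top(\theta^*+\sigma z)\bigr)x_ix_i^\top.$$
This matrix is bounded above and below. Along a generic ray $X(z)\to I$. Along a generic ray orthogonal to one nonzero $x_i$, it tends to $I$ plus a rank one matrix. So the Hessian samples are not all proportional, and under MC the tail index is finite and of order $n$.

## 6 Discussion

In the regime studied here, memory cannot replace accuracy in the Hessian samples. That gives a reason to use RQMC for curvature pairs, separate from its benefit for gradients. It also shows that variance alone does not rank the sampling methods.

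The link to the algorithm of Section 2.2 lets the window grow first and the memory second. With short windows the directions depend on $H$ in a way that our theorems do not cover. Theorem 4.5(b) has a logarithmic gap when $r\ge2$. Finally, the smoothness required in Theorem 4.5(b,c) can fail after an inverse Gaussian transformation, so we do not claim those rates for Section 5.2.

## References

Amit, Y. (1991). On rates of convergence of stochastic relaxation for Gaussian and non-Gaussian distributions. *J. Multivariate Anal.* 38.

Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21.

Bougerol, P. and Picard, N. (1992). Strict stationarity of generalized autoregressive processes. *Ann. Probab.* 20.

Byrd, R. H., Hansen, S. L., Nocedal, J. and Singer, Y. (2016). A stochastic quasi-Newton method for large-scale optimization. *SIAM J. Optim.* 26.

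Byrd, R. H. and Nocedal, J. (1989). A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.* 26.

Carlon, A., Espath, L. and Tempone, R. (2025). Efficient stochastic BFGS methods inspired by Bayesian principles. arXiv:2507.07729.

Dick, J. and Pillichshammer, F. (2010). *Digital Nets and Sequences*. Cambridge University Press.

Gower, R. M., Goldfarb, D. and Richtárik, P. (2016). Stochastic block BFGS: squeezing more curvature out of data. *ICML*.

Gower, R. M. and Richtárik, P. (2017). Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms. *SIAM J. Matrix Anal. Appl.* 38.

Gürbüzbalaban, M., Şimşekli, U. and Zhu, L. (2021). The heavy-tail phenomenon in SGD. *ICML*.

Hennig, P. and Kiefel, M. (2013). Quasi-Newton methods: a new direction. *J. Mach. Learn. Res.* 14.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131.

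Kulik, A. and Scheutzow, M. (2015). A coupling approach to Doob's theorem. *Rend. Lincei Mat. Appl.* 26.

Liu, S. and Owen, A. B. (2021). Quasi-Monte Carlo quasi-Newton for variational Bayes. arXiv:2104.02865.

Lotfi, S., Bonniot de Ruisselet, T., Orban, D. and Lodi, A. (2020). Stochastic damped L-BFGS with controlled norm of the Hessian approximation. arXiv:2012.05783.

Matoušek, J. (1998). On the $L_2$-discrepancy for anchored boxes. *J. Complexity* 14.

Mokhtari, A. and Ribeiro, A. (2015). Global convergence of online limited memory BFGS. *J. Mach. Learn. Res.* 16.

Moritz, P., Nishihara, R. and Jordan, M. I. (2016). A linearly-convergent stochastic L-BFGS algorithm. *AISTATS*.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Newman, C. M. (1986). The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.* 103.

Nocedal, J. and Wright, S. J. (2006). *Numerical Optimization*. Springer.

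Owen, A. B. (1995). Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*. Springer.

Owen, A. B. (1997). Scrambled net variance for integrals of smooth functions. *Ann. Statist.* 25.

Pan, Z. and Owen, A. B. (2021). Super-polynomial accuracy of one dimensional randomized nets using the median-of-means. arXiv:2111.12676.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.

Shi, H.-J. M., Xie, Y., Byrd, R. and Nocedal, J. (2020). A noise-tolerant quasi-Newton algorithm for unconstrained optimization. arXiv:2010.04352.

## A Proofs of the main theorems

### A.1 Preliminaries

The recursion (2) is preserved by the substitutions $s\mapsto A^{1/2}s$, $A_t\mapsto A^{-1/2}A_tA^{-1/2}$ and $H\mapsto A^{1/2}HA^{1/2}$. Except in Section A.2 we therefore take $A=I$, adjusting $c$, $L$ and $\Gamma$. We write $\hat x=x/\|x\|$.

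For orthonormal $s,u$, let
$$\zeta_{s,u}(M)=\frac{u^\top Ms}{s^\top Ms}.$$
The matrix $T=I-ss^\top M/(s^\top Ms)$ is the $M$-orthogonal projection along $s$. If $x_\perp\ne0$ is the component of $x$ orthogonal to $s$, and $u=\hat x_\perp$, then
$$Tx=\|x_\perp\|\,\bigl(u-\zeta_{s,u}(M)\,s\bigr).\tag{6}$$

Put $\Pi_{t,j}=T_t\cdots T_{j+1}$ and $\Pi_m=\Pi_{m,0}$. Unrolling (2) gives
$$H_m=\Pi_mH_0\Pi_m^\top+N_m,\qquad N_m=\sum_{j=1}^m\frac{\Pi_{m,j}s_js_j^\top\Pi_{m,j}^\top}{s_j^\top y_j}.\tag{7}$$
Extend $(s_t,A_t)$ to $t\in\mathbb Z$. This sequence is ergodic, as a product of an ergodic sequence and an IID one. Define $G_t$ like $N_t$, but summing over all $j\le t$.

**Lemma 1.** *Under Assumption 1, one of the following holds.*

*(i) $\|H_m\|\to\infty$ in probability.*

*(ii) $G_t$ is a finite, positive definite, stationary solution of (2), and $\mathbb P(\|\Pi_m\|\le e^{-\gamma m})\to1$ for some $\gamma>0$.*

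**Proof.** If $G_0$ is finite then so is $G_1$, so this event has probability 0 or 1. The matrix $N_m$ has the law of the sum of the $m$ most recent terms of $G_0$. Hence probability 0 gives (i).

Suppose that the probability is 1. If $x^\top N_kx=0$, then $s_k^\top x=0$ and so $T_k^\top x=x$. Repeating this shows that $x$ is orthogonal to $s_1,\dots,s_k$. Thus $N_k$ is positive definite when these vectors span. By ergodicity the past directions span, so $G_t$ is positive definite almost surely.

By (2), the stationary matrices $\tilde T_t=G_t^{-1/2}T_tG_{t-1}^{1/2}$ have norm at most 1. Since $G_k=\Pi_kG_0\Pi_k^\top+N_k$, we have $\|\tilde T_k\cdots\tilde T_1\|<1$ with positive probability. By Kingman's subadditive ergodic theorem, $\|\tilde T_m\cdots\tilde T_1\|$ decays exponentially. Now (ii) follows from $\Pi_m=G_m^{1/2}\tilde T_m\cdots\tilde T_1G_0^{-1/2}$ and tightness of $G_m$. ∎

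### A.2 Proof of Proposition 4.1

Let $x_k=\theta_k-\theta^*$ and $\xi_k=\bar g(\mathcal Z_k;\theta^*)$. Then
$$\bar g(\mathcal Z_k;\theta_k)=Ax_k+\xi_k+e_k+O(\|x_k\|^2),$$
where the $e_k$ are martingale differences with conditional second moments $O(\|x_k\|^2)$.

We use induction over windows. Suppose that $H$, $H^{-1}$ and $x_k/\sqrt\alpha$ are tight at the start of window $t$. Condition on the past, on an event where these three are bounded. Write $V_k=x_k^\top H^{-1}x_k$. By (1) and strong convexity, for small $\alpha$,
$$\mathbb EV_{k+1}=\mathbb EV_k-2\alpha\,\mathbb E\bigl(x_k^\top\nabla F(\theta_k)\bigr)+\alpha^2\,\mathbb E(\bar g^\top H\bar g)\le(1-c'\alpha)\mathbb EV_k+C'\alpha^2.$$
So $\mathbb E\|x_k\|^2=O(\alpha)$ throughout the window and at the start of the next one.

Multiply (1) by $H^{-1}/(\alpha\sqrt b)$ and sum over the window. This gives
$$\sqrt b\,A(\bar\theta_t-\theta^*)=-\frac1{\sqrt b}\sum_k\xi_k+O_P\Bigl(\frac1{\sqrt{\alpha b}}+\sqrt\alpha+\alpha\sqrt b\Bigr).$$
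The remainder tends to zero. The leading terms are independent across windows, independent of the Hessian batches, and asymptotically $\mathcal N(0,\Sigma)$. By continuity, the Hessian estimate at $\bar\theta_t$ is $A_t+o_P(1)$.

The update is invariant to the scale of $s_t$ and almost surely continuous at the limit. So the next $H$ converges in distribution to a positive definite matrix, jointly with the earlier pairs. This supplies tightness for the next window and proves the claim. ∎

### A.3 Proof of Theorem 4.2

We use Bartlett's decomposition (Muirhead, 1982, Theorem 3.2.10). If $W\sim W_d(n,I)$ is partitioned after its first coordinate, then
$$W_{11}\sim\chi_n^2,\qquad W_{21}/\sqrt{W_{11}}\sim\mathcal N(0,I_{d-1}),\qquad W_{22}-W_{21}W_{12}/W_{11}\tag{8}$$
are independent. For $n<d$ we need only the first two, whose joint law follows by conditioning on the first coordinates of the $x_i$.

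**The Gibbs property.** Rotate so that $s=e_1$. Then $R(W,s)$ is a function of the first two quantities in (8), and $W-R(W,s)$ is a function of the third. Update (3) keeps the latter and replaces the former by an independent copy. That is the stated Gibbs step.

Let $\tilde H_m$ solve (2) from $\tilde H_0=A_0^{-1}$. Given the directions, each $\tilde H_m$ has the law of $A_1^{-1}$. Also
$$H_m-\tilde H_m=\Pi_m(H_0-\tilde H_0)\Pi_m^\top.\tag{9}$$
It remains to determine the growth of $\Pi_m$.

**A family of projections.** Fix a unit vector $s$. Write a point of the unit sphere as $x=u\cos\phi+s\sin\phi$, with $u\perp s$ and $|\phi|<\pi/2$. Under the uniform law, $u$ and $\phi$ are independent, and $\phi$ has density proportional to $\cos^{d-2}\phi$.

By (8), $\zeta_{s,u}(A_1)$ has density proportional to $(1+\zeta^2)^{-(n+1)/2}$. Put $\zeta=-\tan\phi'$. Then $\phi'$ has density proportional to $\cos^{n-1}\phi'$, and (6) becomes
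$$Tx=\frac{\cos\phi}{\cos\phi'}\,(u\cos\phi'+s\sin\phi').\tag{10}$$

Let $p=n+1-d$. Extend each $h\in L^2$ of the sphere to $\mathbb R^d\setminus\{0\}$, homogeneously of degree $p/2$. Define $Q_sh(x)=\mathbb E\,h(Tx)$. Since $n-1=d-2+p$, equation (10) gives
$$Q_sh(u,\phi)=\cos^{p/2}\phi\ \frac{\int h(u,\phi')\cos^{p/2}\phi'\,\cos^{d-2}\phi'\,\mathrm d\phi'}{\int\cos^{p}\phi'\,\cos^{d-2}\phi'\,\mathrm d\phi'}.$$
The denominator is finite because $n\ge1$. So $Q_s$ is an orthogonal projection. The functions in its range are constant along lines parallel to $s$.

**Lemma 2.** *If $p\ne0$ and $s_1,\dots,s_k$ span $\mathbb R^d$, then $\|Q_{s_1}\cdots Q_{s_k}\|<1$.*

**Proof.** Otherwise there are $h_j$ of norm 1 with $\|Q_{s_1}\cdots Q_{s_k}h_j\|\to1$. Applying Pythagoras' theorem to one factor at a time gives $\|h_j-Q_{s_i}h_j\|\to0$ for every $i$.

Choose a basis among the $s_i$. Consider a box with edges along this basis, whose closure avoids the origin. For each coordinate of the box, $h_j$ is within $o(1)$ in $L^2$ of a function that does not depend on that coordinate. By the Efron–Stein inequality, the variance of $h_j$ on the box tends to zero.

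The shell $\{1\le\|x\|\le2\}$ is compact and connected. Cover it by finitely many open boxes of this kind and compare their means on overlaps. It follows that the variance of $h_j$ on the shell tends to zero. But by homogeneity, the radial part of that variance is $\|h_j\|^2\,\mathrm{Var}(\|x\|^{p/2})$. This is a positive constant, a contradiction. ∎

**Parts (a) and (c).** Here $p\neq0$. By Lemma 2 and Kingman's theorem, there is a $\gamma>0$ such that, almost surely, $\|Q_{s_1}\cdots Q_{s_m}\|\le e^{-\gamma m}$ for all large $m$. Take $x$ uniform on the sphere. Given the directions,
$$\mathbb E\|\Pi_mx\|^{p/2}=\langle1,Q_{s_1}\cdots Q_{s_m}1\rangle\le e^{-\gamma m}.$$
For either sign of $p$, the average of $\|\Pi x\|^{p/2}$ over $x$ is at least a constant times $\|\Pi\|^{p/2}$. By Markov's inequality and Borel–Cantelli, $\|\Pi_m\|^{p/2}$ decays exponentially, almost surely. For $p>0$, (9) gives (a). For $p<0$, (7) gives (c).

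**Part (b).** When $p=0$, the angles $\phi$ and $\phi'$ have the same law. By (10), a uniform direction stays uniform, and each step changes the log norm by zero on average. Therefore $\mathbb E\log\|\Pi_m\|\ge0$.

Also $\|T_1\|^2$ has the law of $1+\chi^2_{d-1}/\chi^2_n$, so its logarithm is integrable. Kingman's theorem gives $\lim m^{-1}\log\|\Pi_m\|\ge0$ almost surely. This excludes case (ii) of Lemma 1.

**Part (d).** Let $U$ be a $d\times k$ matrix with orthonormal columns. Write $A_1s/(s^\top A_1s)=s+\xi$ with $\xi\perp s$, and put $P=I-ss^\top$. Then $TU=PU-s\xi^\top U$, and so
$$\det(U^\top T^\top TU)=(1-\|U^\top s\|^2)(1+\|\xi'\|^2),$$
where $\xi'$ is the projection of $\xi$ on the range of $PU$. For uniform $s$, these factors are independent. The first is $\mathrm{Beta}((d-k)/2,k/2)$ and the reciprocal of the second is $\mathrm{Beta}(n/2,k/2)$, whatever $U$ is.

Squared $k$-volumes are thus multiplied by IID factors with mean logarithm
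$$\psi\Bigl(\frac{d-k}2\Bigr)-\psi\Bigl(\frac d2\Bigr)+\psi\Bigl(\frac{n+k}2\Bigr)-\psi\Bigl(\frac n2\Bigr).$$
Apply the strong law to each coordinate subspace. It shows that this is the growth rate of the product of the $k$ largest squared singular values of $\Pi_m$. Taking differences in $k$ and using (7) proves (d). ∎

### A.4 Proof of Theorem 4.3

**Invariance.** Let $Y$ be a $d\times d$ matrix with density proportional to $|\det Y|^{n-1}\exp(-\|Y\|_F^2/2)$. The law of $W=YY^\top$ is $W_d(d,I)$ weighted by $(\det W)^{(n-1)/2}$, which is $W_d(n+d-1,I)$.

By rotation invariance, $Y=W^{1/2}O$ for an independent Haar orthogonal matrix $O$. Given $W$, the vector $s=Y^{-\top}e_1$ therefore has the direction of a $\mathcal N(0,W^{-1})$ vector. It is orthogonal to all columns of $Y$ except the first, $Y_1$, and $R(W,s)=Y_1Y_1^\top$.

By (8), after inserting a random sign, $R(nA_1,s)=ww^\top$ where $w$ has density proportional to $|w^\top\hat s|^{n-1}e^{-\|w\|^2/2}$. This is the conditional density of $Y_1$ given the other columns. So (3), multiplied by $n$, redraws one column of $Y$ from its conditional law. It preserves the law of $W$.

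**Convergence.** We use Doob's theorem (Kulik and Scheutzow, 2015). Suppose that a Markov kernel has an invariant probability, and that for some $k$ its $k$-step laws from all starting points are mutually absolutely continuous. Then it converges in total variation from every starting point.

Fix $B_0$. The first $d$ pairs $(s_t,y_t)$ have a positive density on the connected open set where every $s_t^\top y_t>0$. The map from these pairs to $B_d$ is analytic. It is also onto the positive definite matrices. Indeed, take $M$-conjugate $s_1,\dots,s_d$ and $y_t=Ms_t$. Then (3) gives $B_ts_j=Ms_j$ for $j\le t$, so $B_d=M$.

By Sard's theorem, almost every $M$ is a regular value. Hence sets of positive measure have preimages of positive measure. By analyticity the critical points form a null set, so null sets have null preimages. Thus the law of $B_d$ is equivalent to Lebesgue measure on the cone for every $B_0$, and Doob's theorem applies. ∎

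### A.5 Proof of Theorem 4.4

The next lemma lets us steer the directions while keeping every $\|g_t\|\le1$.

**Lemma 3.** *Under Assumption 2, let $s$ be a unit vector and $0<\rho\le1$. Given any $g_{t-1}$ in the unit ball, the probability that $\|g_t\|\le1$ and one of $\pm\hat s_t$ is within $\rho$ of $s$ is at least $c_0\rho^{2d-1}$. Here $c_0>0$ depends only on $d$ and $\Gamma$.*

**Proof.** The density of $g_t$ is bounded below on the ball. Write $\omega g_{t-1}=\nu e$ with $\|e\|=1$ and $0\le\nu\le1$. The chord through this point in direction $v$ has half length $(1-\nu^2+\nu^2(e^\top v)^2)^{1/2}\ge|e^\top v|$. In polar coordinates, the relevant volume is at least $d^{-1}\int|e^\top v|^d\,\mathrm dv$ over the cap about $s$. The cap has area of order $\rho^{d-1}$, and $|e^\top v|$ is at least a constant times $\rho$ on a fixed fraction of it. ∎

**Part (a).** If $A_t$ is scalar, then $T_t$ is an orthogonal projection, and (2) gives $H_t\preccurlyeq\max(\|H_0\|,1/c)I$ by induction.

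Otherwise the support of $A_1$ contains two matrices $M_1$ and $M_2$ that are not proportional. Choose $v_1,v_2$ at which the ratio $\|v\|_{M_2}/\|v\|_{M_1}$ takes values $\rho_1<\rho_2$.

In any inner product, $k$ orthogonal projections onto hyperplanes can turn a vector through an angle $\vartheta$ while multiplying its norm by $\cos^k(\vartheta/k)$. This factor tends to 1 as $k\to\infty$. Turn $v_1$ to the direction of $v_2$ by $M_1$-orthogonal projections, and turn it back by $M_2$-orthogonal ones. For large $k$, the product $P$ of these $2k$ projections has an eigenvalue close to $\rho_2/\rho_1$, and so greater than 1.

Split $x=x_++x_-$ according to the eigenvalues of $P$ with modulus greater than 1 and at most 1. In a suitable norm, every matrix close enough to $P$ preserves the cone $\|x_+\|\ge\|x_-\|$. On that cone it multiplies $\|x_+\|$ by at least some $\varrho>1$.

By Lemma 3 and the choice of $M_1,M_2$, the first $j$ blocks of $2k$ factors all have products this close to $P$ with probability at least $\varepsilon^j$, for some $\varepsilon>0$. By (7), $\mathbb E\|H_{2kj}\|^q$ is at least a constant times $(\varepsilon\varrho^{2q})^j$. This is unbounded when $q$ is large.

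**Part (b).** If $q^*>0$, then case (ii) of Lemma 1 holds. So $H_m-G_m=\Pi_m(H_0-G_0)\Pi_m^\top\to0$ in probability. Monotone convergence gives $\mathbb E\|G_0\|^q\le\sup_m\mathbb E\|H_m\|^q$.

Conversely, (3) gives $\mathrm{tr}\,G_0^{-1}\le\mathrm{tr}\,G_{-1}^{-1}+L$. Hence
$$\|G_m\|\ge\|\Pi_mG_0\Pi_m^\top\|\ge\frac{\|\Pi_m\|^2}{\mathrm{tr}\,G_{-1}^{-1}+L}.$$
The numerator and denominator are independent. So $\mathbb E\|G_0\|^q<\infty$ implies that $\mathbb E\|\Pi_m\|^{2q}$ is bounded. By (7), so is $\mathbb E\|H_m\|^q$.

Finally, let $\Psi(B)=\mathrm{tr}\,B-\log\det B$. Update (3) multiplies the determinant by $s_t^\top A_ts_t/s_t^\top B_{t-1}s_t$. Therefore
$$\Psi(G_t^{-1})-\Psi(G_{t-1}^{-1})=\mathcal D(A_t,s_t)-\mathcal D(G_{t-1}^{-1},s_t).$$
Average this over $1\le t\le m$. The left side tends to zero in probability. Both losses are nonnegative and the first is bounded, so the ergodic theorem gives (5). ∎

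### A.6 Proof of Theorem 4.5

Two lemmas reduce the problem to deviation probabilities for one Hessian estimate. Let $\zeta^*(M)$ be the maximum of $\zeta_{s,u}(M)$ over orthonormal pairs. For $cI\preccurlyeq M\preccurlyeq LI$, it is at most $\|M-I\|/c$ and at most $L/c$.

**Lemma 4.** *There is a $c_3>0$, depending only on $d$ and $\Gamma$, such that $q^*\ge q$ whenever $q\ge1$ and*
$$\varphi:=\mathbb E\bigl(1+\zeta^*(A_1)^2\bigr)^q\le c_3q^{1/4}.$$

**Proof.** Fix $g_{t-1}$ and a unit vector $x$. Given the component of $s_t$ orthogonal to $x$, the variable $x^\top s_t$ is Gaussian with variance at least $\lambda_{\min}(\Gamma)$. It follows that $\mathbb P(|x^\top\hat s_t|\le\varepsilon)\le C(1+\|g_{t-1}\|)\varepsilon$. Integrating this bound,
$$\mathbb E\bigl(1-(x^\top\hat s_t)^2\bigr)^q\le C(1+\|g_{t-1}\|)q^{-1/2}.$$

Let $x_t=\Pi_tx_0$. By (6),
$$\|x_t\|^2\le\bigl(1-(\hat x_{t-1}^\top\hat s_t)^2\bigr)\bigl(1+\zeta^*(A_t)^2\bigr)\|x_{t-1}\|^2.$$
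Use this at step $t+2$, and use it without the first factor at step $t+1$. Since $g_{t+1}$, $A_{t+1}$ and $x_t$ are independent,
$$\mathbb E\|x_{t+2}\|^{2q}\le C\varphi^2q^{-1/2}\,\mathbb E\|x_t\|^{2q}.$$
For small $c_3$ the factor is at most $1/2$. Then $\mathbb E\|\Pi_m\|^{2q}$ decays geometrically, and Minkowski's inequality in (7) bounds $\mathbb E\|H_m\|^q$. ∎

**Lemma 5.** *For each $\varepsilon\in(0,1)$ there are positive $\delta,C_2,C_3$, depending only on $\varepsilon,d,\Gamma,c,L$, with the following property. If orthonormal $s,u$ and $a,q>0$ satisfy*
$$\mathbb P(\|A_1-I\|\le\delta a)\ge\tfrac12\quad\text{and}\quad(1+a^2)^{(1-\varepsilon)q}\,\mathbb P\bigl(\zeta_{s,u}(A_1)\ge a\bigr)>C_2a^{-C_3},$$
*then $q^*\le q$.*

**Proof.** Take a large integer $k$, and put $\delta=1/k$ and $\rho=\delta a$. We describe a cycle of $k+1$ steps. It lengthens a vector whose direction is within $C_1\rho$ of $u$, and returns its direction to that neighborhood. The constant $C_1$ and the implied constants below depend only on $c$ and $L$.

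*The first step lengthens the vector.* Require that $\hat s_t$ be within $\rho$ of $s$, up to sign, and that $a':=\zeta_{s,u}(A_t)\ge a$. Note that $a'\le L/c$. The function $\zeta_{s,u}(A_t)$ is Lipschitz in $(s,u)$. By (6), the log squared norm therefore increases by at least $\log(1+a'^2)-O(\delta a'^2)$. The new direction makes an angle $O(a')$ with $u$.

*The other steps turn it back.* Divide the arc from this direction to $u$ into $k$ equal parts. Let $x$ be the current vector and $v$ the next division point. Choose a unit vector $s'\perp v$ with $x\in\mathrm{span}(v,s')$. Require that $\hat s_t$ be within $\rho$ of $s'$, up to sign, and that $\|A_t-I\|\le\rho$.

The angle between $x$ and $v$ is $O(a'/k)$, which is below $\pi/4$ for large $k$. Orthogonal projection along $s'$ would send $x$ to a positive multiple of $v$, and $T_t$ is within $O(\rho)$ of that projection. So the new direction is within $C_1\rho$ of $v$, regardless of earlier errors. By (6), the log squared norm falls by at most $O(a'^2/k^2)$.

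*The whole cycle.* The log squared norm increases by at least $\log(1+a'^2)-O(a'^2/k)$. For large $k$ this is at least $(1-\varepsilon)\log(1+a^2)$. We also require $\|g_t\|\le1$ throughout. By Lemma 3, the cycle has conditional probability at least
$$(c_0\rho^{2d-1}/2)^{k+1}\,\mathbb P(\zeta_{s,u}(A_1)\ge a).$$
Write the first factor as $a^{C_3}/C_2$. The hypothesis then makes $\mathbb E\|\Pi_{j(k+1)}u\|^{2q}$ grow exponentially in $j$, and (7) gives the result. ∎

**Part (a).** The event $\zeta_{s,u}(A_1)\ge a$ says that a sample mean of $(u-as)^\top Xs$ is nonnegative. This variable has expectation $-a$. By the Cramér–Chernoff theorem, the event has probability at most $e^{-nJ}$, and $n^{-1}$ times its log probability tends to $-J$.

Hoeffding's inequality gives $J\ge c'a^2$ for $a\le L/c$, and $J=\infty$ for larger $a$. So $\beta>0$. Since $X$ is not always scalar, some $(u-as)^\top Xs$ is positive with positive probability. So $\beta<\infty$.

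If $\beta'>\beta$, choose $s,u,a,\varepsilon$ with $(1-\varepsilon)\beta'\log(1+a^2)>J(s,u,a)$. Lemma 5 and the law of large numbers give $q^*\le\beta'n$ for large $n$.

For the reverse bound, let $cI\preccurlyeq M\preccurlyeq LI$ and $\Delta=\lambda_{\max}(M)-\lambda_{\min}(M)$. The numerator of $\zeta_{s,u}(M)$ equals $u^\top(M-\lambda_{\min}I)s$. So $\zeta_{s,u}(M)$ is $O(\Delta)$-Lipschitz on orthonormal pairs. Taking the normalized sum and difference of the extreme eigenvectors shows that $\zeta^*(M)\ge\Delta/(2L)$.

Hence a fixed set of $N_\varepsilon$ pairs attains at least $(1-\varepsilon)\zeta^*(M)$ for every such $M$. A union bound gives
$$\mathbb P(\zeta^*(A_1)\ge a)\le N_\varepsilon\bigl(1+(1-\varepsilon)^2a^2\bigr)^{-n\beta}\le N_\varepsilon(1+a^2)^{-(1-\varepsilon)^2n\beta}.$$
For $q=\beta'n$ with $0<\beta'<(1-\varepsilon)^2\beta$, this bounds $\varphi$ uniformly in $n$. Lemma 4 gives $q^*\ge\beta'n$ for large $n$.

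**Lower bound in (b).** By (4), $\varphi\le\exp(Cq\epsilon_n^2)$. Take $q=c_1n^2(\log n)^{3-2r}$ with $c_1$ small. Then $\varphi\le n^{1/4}\le c_3q^{1/4}$ for large $n$, and Lemma 4 applies.

**Lower bound in (c).** Let $h$ be an entry of $X$. Let $E_{j,k}$ average over dyadic intervals of length $2^{-k}$ in coordinate $j$, with $E_{j,-1}=0$. For $\boldsymbol k\in\mathbb N_0^r$, put
$$h_{\boldsymbol k}=\prod_j(E_{j,k_j}-E_{j,k_j-1})\,h,\qquad|\boldsymbol k|=\sum_jk_j.$$
Smoothness gives $\|h_{\boldsymbol k}\|_\infty\le C2^{-|\boldsymbol k|}$ and $h=\sum h_{\boldsymbol k}$. The net averages $h_{\boldsymbol k}$ to zero when $0<|\boldsymbol k|\le\ell-t_0$.

For $|\boldsymbol k|>\ell-t_0$, choose $j$ with $k_j$ largest. Flipping digit $k_j$ of coordinate $j$ changes the sign of $h_{\boldsymbol k}$. Condition on all scrambling bits except those for that digit. The net average of $h_{\boldsymbol k}$ is then a sum with independent random signs, and each sign controls at most $\max(n2^{1-k_j},2^{t_0})$ points. By Hoeffding's inequality, its sub-Gaussian norm is at most
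$$C2^{-|\boldsymbol k|}\bigl(2^{-k_j/2}+n^{-1/2}\bigr).$$

Only $O((1+i)^{r-1})$ vectors with $|\boldsymbol k|=K$ have largest entry $\lceil K/r\rceil+i$. By the triangle inequality, the integration error has sub-Gaussian norm at most
$$C\sum_{K>\ell-t_0}2^{-K}\bigl(2^{-K/(2r)}+K^{r-1}n^{-1/2}\bigr)=O(n^{-1-1/(2r)}).\tag{11}$$
The same bound holds for $\zeta^*(A_1)$. So $\varphi\le2$ for $q=c_1n^{2+1/r}$ with $c_1$ small, and Lemma 4 applies.

**Upper bounds in (b) and (c).** Choose orthonormal $s,u$ such that $h=u^\top Xs$ has $\int\partial_1\cdots\partial_rh\ne0$. Note that $\int h=0$. We construct an event on which the net average of $h$ has order $1/n$.

Let $k_0=\lfloor\ell/r\rfloor+1$. Since $rk_0>\ell$ and the net is digital, there are sets $S_j\subseteq\{1,\dots,k_0\}$, not all empty, with
$$\sum_j\sum_{k\in S_j}a_{ijk}=0\pmod 2\quad\text{for every }i.$$
Let $k_j=\max S_j$, with $\max\emptyset=0$. The net property forces $|\boldsymbol k|>\ell-t_0$. Therefore every $k_j=\ell/r+O(1)$.

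Fix bits $o_1,\dots,o_r$. Let $\mathcal E$ be the event that, for each $j$, the scrambling bits for digit $k_j$ take the values that turn this digit into
$$b_{ij}=o_j+\sum_{k\in S_j}a_{ijk}\pmod2.$$
Under linear scrambling this prescribes $k_j$ bits for each $j$, so $\mathbb P(\mathcal E)\ge2^{-r}/n$. Under nested scrambling it prescribes $2^{k_j-1}$ bits for each $j$, so $\mathbb P(\mathcal E)\ge\exp(-Cn^{1/r})$.

Given $\mathcal E$, the other digits of any one point are still independent fair bits. Hence
$$\mathbb E(h(z_i)\mid\mathcal E)=\sum_{v\subseteq\{1,\dots,r\}}\hat h_v\prod_{j\in v}(-1)^{b_{ij}},$$
where $\hat h_v$ is the integral of $h$ against the product of the signs of digits $k_j$, for $j\in v$. Average this over $i$.

- The term $v=\emptyset$ is $\int h=0$.
- For a nonempty proper subset $v$, we have $\sum_{j\in v}k_j\le\ell-t_0$ when $\ell$ is large. The net property makes its average vanish.
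- For $v=\{1,\dots,r\}$, the sign is the same for all $i$, and we can choose it through $o_1$.

Writing the last coefficient as an average of mixed differences gives
$$|\hat h_{\{1,\dots,r\}}|=2^{-|\boldsymbol k|-r}\,\Bigl|\int\partial_1\cdots\partial_rh+o(1)\Bigr|\ge\frac{c'}{n}.$$
Thus $\mathbb E(u^\top A_1s\mid\mathcal E)\ge c'/n$. By (4), the event $u^\top A_1s\ge c'/(2n)$ has conditional probability at least a constant times $(\log n)^{1-r}$. With $a=c'/(2Ln)$ we obtain
$$\mathbb P(\zeta_{s,u}(A_1)\ge a)\ge\begin{cases}n^{-C}&\text{for linear scrambling},\\ \exp(-Cn^{1/r})&\text{for nested scrambling}.\end{cases}$$

By (11) and the equality of variances, $\mathbb E\|A_1-I\|^2=o(n^{-2})$ under both scramblings. So the first condition of Lemma 5 holds for large $n$. With $\varepsilon=1/2$ and $c_2$ large, the second holds for $q=c_2n^2\log n$ under linear scrambling and for $q=c_2n^{2+1/r}$ under nested scrambling. This gives both upper bounds. ∎
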